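\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The memory threshold for time-uniform stability of particle filters
with mixing states and path-dependent potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the particle filter with multinomial resampling, for a uniformly
mixing hidden Markov chain and potentials that depend on its whole past. Let
$(v_p)_{p\ge0}$ be a finite, nonincreasing bound on the change in a
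log-potential when all but the last $p$ states are modified. We prove that the
particle estimates for the most recent states are consistent uniformly in time,
in every model admitting a given sequence $(v_p)$, if and only if
$\sum_r\exp(-v_1-\dots-v_r)=\infty$. For $v_p=\kappa/p$ this means
$\kappa\le1$. We obtain the time-uniform rate $N^{-1/2}$ in the number $N$ of
particles when $\limsup pv_p<2\sqrt3-3$, which allows non-summable memory, and
a polynomial rate when $\limsup pv_p<1$. The earlier time-uniform bound of
Chopin, Del Moral and Rubenthaler needs exponential decay together with a
smallness condition, and has a slower rate than $N^{-1/2}$.
\end{abstract}

\section{Introduction}

Particle filters are often run over very long periods, so one wants error
bounds that do not deteriorate with time. For a mixing hidden chain
$(\Lambda_n)$ and bounded potentials of the current state, such bounds are
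classical, and the error with $N$ particles is of order $N^{-1/2}$; see
\citet{DMG}, \citet{LGO} and \citet[Section 7.4.3]{DM}. Later work has
weakened the mixing assumption considerably \citep{Whi,DMO,DMGer}, still for
potentials of the current state. In algorithms such as the mixture Kalman filter
of \citet{CL}, however, the weight of a particle is a function of its entire
trajectory. The trajectory never forgets its first coordinates, and stability
has to come from the fading memory of the potentials.

This problem was taken up by \citet{CDR}, the closest earlier work. They assume
that a potential can be approximated, with relative error of order $\tau^p$, by
a function of the last $p$ states. Their main theorem bounds the particle error
by a comparison with the truncated model. If $c$ bounds the ratio of the upper
to the lower bound of each potential, and if $\tau c^3<1$, it yields a
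time-uniform estimate of order
\begin{equation}\label{eq:old}
(\log N)\,N^{-\frac12(1+3\log c/\log\tau)}
\end{equation}
for functions of the last $p\asymp\log N$ states (Theorem 7 and Corollary 8 of
the arXiv version). We know of no later published improvement at this level of
generality.

Here we determine how slowly the memory may fade. We keep the uniform mixing of
the hidden chain, the boundedness of the potentials and the algorithm, and we
regard the observations as fixed. Let $v_p$ be a nonincreasing bound on the
change in a log-potential when the last $p$ states are held fixed. We show that
time-uniform consistency holds for all models with a given sequence $(v_p)$
exactly when
\begin{equation}\label{eq:B}
\sum_{r\ge1}\exp\{-(v_1+\dots+v_r)\}=\infty .
\end{equation}
If the series converges, there is a two-state model in which the exact filter is
always uniform, whereas the particle filter, for every $N$, puts almost all its
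mass on one state at arbitrarily late times. We also prove rates. With
$\kappa=\limsup pv_p$, the error is $O(N^{-1/2})$ uniformly in time if
$\kappa<2\sqrt3-3\approx0.464$, and it is polynomially small if $\kappa<1$. As a
special case, \eqref{eq:old} is replaced by $O(\sqrt{p/N})$ for all $\tau<1$,
all $c$ and all $p$.

Several of our tools come from the theory of one-dimensional Gibbs measures.
Condition \eqref{eq:B} is the uniqueness criterion of \citet{Ber89}; see also
\citet{JOP}. Berbee proves it with a linear inequality that compares two
measures on windows of all lengths at once. We prove a version of his
inequality, and a nonlinear refinement in the spirit of \citet{Bir} and
\citet{Hopf}. For $v_p=\kappa/p$ the linear inequality gives the forgetting
exponent $1-\kappa$, and the refinement gives every exponent below
$\sqrt{1-\kappa}$. Random memory lengths and renewal arguments are standard for
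chains of infinite order \citep{Ber87,BFG,CFF}. The rates of \citet{GT} for
non-summable variations concern normalised potentials; for unnormalised ones,
such as ours, they need $v_p=O(p^{-a})$ with $a>3/2$. Our counterexample uses a
potential of the type introduced by \citet{Hof}, in the symmetric form studied
by \citet{CLo}. What is needed here is an analysis of its particle system.

Section \ref{sec:model} fixes the setting. Section \ref{sec:local} proves the
two one-step inequalities, and Section \ref{sec:forget} turns them into
forgetting estimates. Section \ref{sec:particle} bounds the error made in one
sampling step. Section \ref{sec:example} analyses the two-state model. Section
\ref{sec:main} contains the general error bound, the time-uniform rates and the
threshold theorem. Section \ref{sec:applis} gives applications.

\section{Model and notations}\label{sec:model}

The hidden chain $(\Lambda_n)_{n\ge0}$ lives in a Polish space $E$, and has
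initial law $\zeta$ and transition kernels $Q_n$, $n\ge1$. The potentials are
Borel functions $\Psi_n:E^{n+1}\to(0,\infty)$, $n\ge1$, of the path
$\lambda_{0:n}=(\lambda_0,\dots,\lambda_n)$. In filtering, $\Psi_n$ is the
conditional likelihood of the $n$th observation.

For two paths of equal length, write $\lambda\sim_p\lambda'$ if their last $p$
coordinates agree. This is no constraint when $p=0$, and it means equality when
$p$ is at least the length of the paths. Let $\G_p$ be the $\sigma$-field
generated by the last $p$ coordinates, with the same conventions.

\begin{hypothesis}
For each $n\ge1$ there are $\varepsilon_n\in(0,1]$ and a finite measure $\xi_n$
such that $\varepsilon_n\xi_n\le Q_n(x,\cdot)\le\varepsilon_n^{-1}\xi_n$ for all
$x\in E$.
\end{hypothesis}

\begin{hypothesis}
For each $n\ge1$ there are finite constants
$v_{n,0}\ge v_{n,1}\ge\dots\ge0$ such that
\[
|\log\Psi_n(\lambda)-\log\Psi_n(\lambda')|\le v_{n,p}
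\qquad\text{whenever }\lambda\sim_p\lambda' .
\]
\end{hypothesis}

Both hypotheses are in force throughout. Given a nonincreasing sequence
$v=(v_p)_{p\ge0}$ in $[0,\infty)$, we call a model \emph{$v$-regular} if they
hold with $v_{n,p}=v_p$ and with $\varepsilon_n=\varepsilon$ for some
$\varepsilon>0$.

Hypothesis 1 is that of \citet{CDR}. They also assume that
$1/a_n\le\Psi_n\le b_n$ and that, for large $p$, some function $\tilde\Psi_n^p$
of the last $p$ states satisfies
$|\Psi_n-\tilde\Psi_n^p|\le\phi_n\tau^p(\Psi_n\wedge\tilde\Psi_n^p)$. This
implies our Hypothesis 2, with $v_{n,p}=\log(a_nb_n)$ for small $p$ and
\begin{equation}\label{eq:CDR}
v_{n,p}=\log(a_nb_n)\wedge2\phi_n\tau^p\qquad\text{for large }p .
\end{equation}

For a nonzero finite measure $\mu$ on $E^n$, set
\[
\mu\bar Q_n(d\lambda_{0:n})=\mu(d\lambda_{0:n-1})Q_n(\lambda_{n-1},d\lambda_n),
\qquad \Gamma_n\mu(f)=\mu\bar Q_n(\Psi_nf).
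\]
For $0\le k\le n$, let $\Gamma_{k,n}=\Gamma_n\cdots\Gamma_{k+1}$ (the identity
if $k=n$) and $R_{k,n}\mu=\Gamma_{k,n}\mu/\Gamma_{k,n}\mu(1)$. The filter on
path space is $\pi_n=R_{0,n}\zeta$.

By Hypothesis 1, $Q_n$ has a jointly measurable density $q_n$ with respect to
$\xi_n$, with values in $[\varepsilon_n,1/\varepsilon_n]$. Hence
\begin{equation}\label{eq:psi}
\Gamma_n\mu=e^{\psi_n}\,(\mu\otimes\xi_n),\qquad
\psi_n(\lambda_{0:n})=\log\{q_n(\lambda_{n-1},\lambda_n)\Psi_n(\lambda_{0:n})\}.
\end{equation}
The function $\psi_n$ is bounded. If $p\ge1$ and $\lambda\sim_p\lambda'$, then
$|\psi_n(\lambda)-\psi_n(\lambda')|\le\bar v_{n,p}$, where
\[
\bar v_{n,1}=v_{n,1}+2\log(1/\varepsilon_n),\qquad
\bar v_{n,p}=v_{n,p}\quad(p\ge2).
\]
We put
\[
u_{k,n}=\exp\Big(-\sum_{m=k+1}^n\bar v_{m,m-k}\Big),\qquad
D_{k,n}=\frac{e^{v_{k,0}}}{u_{k,n}} .
\]

The particle filter starts from $\pi_0^N=\zeta$. At step $n\ge1$ it draws $N$
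conditionally independent paths with law $\pi_{n-1}^N\bar Q_n$, forms their
empirical measure $\eta_n^N$, and sets
$\pi_n^N(f)=\eta_n^N(\Psi_nf)/\eta_n^N(\Psi_n)$. Let $\F_n$ be the
$\sigma$-field generated by the first $n$ steps. For $p\ge1$, we define the
particle error and the forgetting coefficient by
\[
\err_{n,N}^p=\sup_f\big(\E|\pi_n^N(f)-\pi_n(f)|^2\big)^{1/2},\qquad
\beta_{k,n}^p=\sup_{f,\mu,\mu'}|R_{k,n}\mu(f)-R_{k,n}\mu'(f)| .
\]
Here $f:E^{n+1}\to[0,1]$ is $\G_p$-measurable, and $\mu,\mu'$ are probability
measures on $E^{k+1}$. The error considered by \citet{CDR}, which is an $L^1$
error for $|f|\le1$, is at most $2\err_{n,N}^p$.

\section{Local contraction estimates}\label{sec:local}

Let $\mu,\mu'$ be nonzero finite measures on the same path space, and let
$\nu=\mu+\mu'$. Let $I_j$ be the smallest closed interval containing
$\mu(A)/\nu(A)$ for all $A\in\G_j$ with $\nu(A)>0$, and let
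$d_j=d_j(\mu,\mu')$ be its length. Then $0=d_0\le d_1\le\dots\le1$.
Approximation by simple functions shows that $\mu(F)/\nu(F)\in I_j$ for every
bounded, $\G_j$-measurable $F\ge0$ with $\nu(F)>0$.

We first study the effect of a single weight. For $a\ge0$ and $s\in[0,1]$, let
\[
T_a(s)=\frac{1+s-e^{-a}(1-s)}{1+s+e^{-a}(1-s)}\in[s,1].
\]
The denominator is at most 2, so $1-T_a(s)\ge e^{-a}(1-s)$. Also $T_0(s)=s$ and
$\partial_aT_a=(1-T_a^2)/2$. Therefore
\begin{equation}\label{eq:T}
T_a(s)\le e^{-a}s+1-e^{-a},\qquad T_a(s)\le s+\frac a2(1-s^2).
\end{equation}

\begin{lem}\label{lem:factor}
Let $\phi$ be bounded and $\G_j$-measurable, and let
$\tilde d_i=d_i(e^\phi\mu,e^\phi\mu')$. Then $\tilde d_i\le d_i$ for $i\ge j$.
If moreover $0\le\phi\le a$, $\ell\le j$, $d_\ell\le x\le y$, $d_j\le y$ and
$y>0$, then
\[
\tilde d_\ell\le y\,T_a(x/y).
\]
\end{lem}

For $x=0$ the factor is $T_a(0)=\tanh(a/2)$, the Birkhoff--Hopf contraction
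coefficient.

\begin{proof}
For $i\ge j$ and $A\in\G_i$, the function $e^\phi\ind_A$ is $\G_i$-measurable.
This gives the first claim.

Choose $c$ with $I_j\subset[c,c+y]$. On $\G_j$, both $\nu_1=(\mu-c\nu)/y$ and
$\nu-\nu_1$ are nonnegative measures. For $A\in\G_\ell$ with $\nu(A)>0$, put
\[
t_A=\frac{\nu_1(A)}{\nu(A)},\qquad
\tilde t_A=\frac{\nu_1(e^\phi\ind_A)}{\nu(e^\phi\ind_A)} .
\]
Then $d_\ell=y\sup_{A,B}(t_A-t_B)$ and
$\tilde d_\ell=y\sup_{A,B}(\tilde t_A-\tilde t_B)$. Let
$S(t)=t/\{t+e^{-a}(1-t)\}$, which is increasing and concave on $[0,1]$. Since
$1\le e^\phi\le e^a$, we have $\tilde t_A\le S(t_A)$ and
$1-\tilde t_B\le S(1-t_B)$. Hence
\[
\tilde t_A-\tilde t_B\le S(t_A)+S(1-t_B)-1
\le2S\Big(\frac{1+x/y}2\Big)-1=T_a(x/y).\qedhere
\]
\end{proof}

Let $L_1,L_2,\dots$ be independent auxiliary random variables with values in
$\{1,2,\dots,\infty\}$, such that
\[
\Pb(L_m\le j)=e^{-\bar v_{m,j}},\qquad j\ge1 .
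\]
One may think of $L_m$ as the number of recent states consulted at time $m$.
Inequality \eqref{eq:lin} below is a form of the inequality of \citet{Ber89},
and \eqref{eq:nonlin} is its refinement.

\begin{lem}\label{lem:step}
Let $\mu,\mu'$ be nonzero finite measures on $E^m$. Let $g$ be a finite,
nondecreasing sequence with $d_j(\mu,\mu')\le g(j)$ for all $j\ge0$, and put
$g(\infty)=\lim_jg(j)$. Then, for $\ell\ge1$,
\begin{equation}\label{eq:lin}
d_\ell(\Gamma_m\mu,\Gamma_m\mu')\le\E\,g\big((\ell\vee L_m)-1\big).
\end{equation}
If $g(\ell-1)>0$ and $\lim_j\bar v_{m,j}=0$, then also
\begin{equation}\label{eq:nonlin}
d_\ell(\Gamma_m\mu,\Gamma_m\mu')\le g(\ell-1)\Big\{1+\sum_{j\ge\ell}
(\bar v_{m,j}-\bar v_{m,j+1})\sinh\Big(\log\frac{g(j)}{g(\ell-1)}\Big)\Big\}.
\end{equation}
\end{lem}

\begin{proof}
We write $\psi=\psi_m$ and $\bar v_j=\bar v_{m,j}$, and split $\psi$ according
to memory length. For $j\ge1$, let
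\[
s_j(\lambda)=\sup_{\lambda'\sim_j\lambda}\psi(\lambda'),\qquad
\chi_j=\max_{1\le i\le j}(s_i-\bar v_i).
\]
From $s_i-\bar v_i\le\psi\le s_i$ and $s_{j+1}\le s_j$ we get
\[
0\le\psi-\chi_j\le\bar v_j,\qquad
0\le\chi_{j+1}-\chi_j\le\bar v_j-\bar v_{j+1}.
\]
Fix $M\ge\ell\vee m$. For $\ell\le j<M$, put $\phi_j=\chi_{j+1}-\chi_j$ and
$a_j=\bar v_j-\bar v_{j+1}$. Put $\phi_M=\psi-\chi_M$ and $a_M=\bar v_M$. Then
\[
\psi=\chi_\ell+\phi_\ell+\dots+\phi_M,\qquad0\le\phi_j\le a_j ,
\]
where $\chi_\ell$ depends on the last $\ell$ coordinates and $\phi_j$ on the
last $j+1$. These functions are universally measurable in those coordinates,
because the sets $\{s_j>t\}$ are projections of Borel sets. After a change on a
$(\mu+\mu')\otimes\xi_m$-null set, we may take them to be Borel.

For $A\in\G_{j+1}$, the function $\lambda\mapsto\xi_m\{x:(\lambda,x)\in A\}$ is
$\G_j$-measurable. Thus
\[
d_{j+1}(\mu\otimes\xi_m,\mu'\otimes\xi_m)\le g(j),\qquad j\ge0 .
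\]
By \eqref{eq:psi}, we reach $(\Gamma_m\mu,\Gamma_m\mu')$ by multiplying this
pair by $e^{\chi_\ell},e^{\phi_\ell},\dots,e^{\phi_M}$, and we do so in this
order. By the first part of Lemma \ref{lem:factor}, the bound
$d_\ell\le g(\ell-1)$ survives the first factor, and the bound
$d_{j+1}\le g(j)$ still holds when $e^{\phi_j}$ is applied. By the second part,
the final value of $d_\ell$ is at most $x_M$, where
\[
x_{\ell-1}=g(\ell-1),\qquad
x_j=g(j)\,T_{a_j}\big(x_{j-1}/g(j)\big)\in[x_{j-1},g(j)] .
\]
(If $g(j)=0$ we may take $x_j=0$, since $d_\ell\le d_{j+1}$.)

The first inequality in \eqref{eq:T} gives
$x_j\le e^{-a_j}x_{j-1}+(1-e^{-a_j})g(j)$, so
\[
x_M\le e^{-\bar v_\ell}g(\ell-1)
+\sum_{j=\ell}^{M-1}(e^{-\bar v_{j+1}}-e^{-\bar v_j})g(j)
+(1-e^{-\bar v_M})g(M).
\]
As $g$ is nondecreasing, this implies \eqref{eq:lin}. With $x=g(\ell-1)$, the
second inequality in \eqref{eq:T} and $x_{j-1}\ge x$ give
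\[
x_j-x_{j-1}\le a_j\,\frac{g(j)^2-x^2}{2g(j)}
=a_j\,x\sinh\Big(\log\frac{g(j)}x\Big).
\]
Sum over $j$, and use $a_M=\sum_{j\ge M}(\bar v_j-\bar v_{j+1})$ and the
monotonicity of $g$, to obtain \eqref{eq:nonlin}.
\end{proof}

\section{Forgetting properties of the filter}\label{sec:forget}

Fix $k\le n$ and probability measures $\mu,\mu'$ on $E^{k+1}$. For
$k\le m\le n$, let
\[
\mu_m=\frac{\Gamma_{k,m}\mu}{\Gamma_{k,n}\mu(1)},\qquad
\mu'_m=\frac{\Gamma_{k,m}\mu'}{\Gamma_{k,n}\mu'(1)},\qquad
d_\ell^{(m)}=d_\ell(\mu_m,\mu_m').
\]
These measures follow the linear recursion of Lemma \ref{lem:step}, and end at
$R_{k,n}\mu$ and $R_{k,n}\mu'$. For a $\G_p$-measurable $f$ with values in
$[0,1]$,
\begin{equation}\label{eq:tv}
|R_{k,n}\mu(f)-R_{k,n}\mu'(f)|\le d_p^{(n)} .
\end{equation}
Indeed, let $a=\mu_n(f)$, $a'=\mu'_n(f)$ and $s=a+a'$. If $s\in\{0,2\}$ then
$a=a'$. Otherwise $a/s$ and $(1-a)/(2-s)$ both lie in $I_p$. Their difference is
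$(a-a')/\{s(2-s)\}$, and $s(2-s)\le1$.

Call $j\le n$ a \emph{cut for $n$} if $L_m\le m-j$ for all $j<m\le n$. This
event has probability $u_{j,n}$. For $0\le p\le\infty$, define
\[
\theta_{k,n}^p=\Pb\big(\text{no integer of $[k,n-p]$ is a cut for $n$}\big).
\]
This number depends only on the constants in Hypotheses 1 and 2.

\begin{lem}\label{lem:cut}
For all $0\le k\le n$ and $p\ge1$, one has $\beta_{k,n}^p\le\theta_{k,n}^p$.
\end{lem}

\begin{proof}
An integer $j<m$ is a cut for $m$ if and only if it is a cut for $m-1$ and
$j\le m-L_m$. By independence,
\[
\theta_{k,m}^\ell=\E\,\theta_{k,m-1}^{(\ell\vee L_m)-1},\qquad\ell\ge1,\ m>k .
\]
Moreover $\theta_{k,m}^\ell$ is nondecreasing in $\ell$, $\theta^0_{k,m}=0$, and
$\theta_{k,m}^\ell=1$ for $\ell>m-k$. Induction on $m$, using \eqref{eq:lin},
gives $d_\ell^{(m)}\le\theta_{k,m}^\ell$ for all $\ell$. Now apply
\eqref{eq:tv}.
\end{proof}

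For a $v$-regular model, $\theta^p_{k,n}$ and $u_{k,n}$ depend on $(k,n)$ only
through $r=n-k$, and we write $\theta_r^p$ and $u_r$. Thus $u_0=1$ and
$u_r=\varepsilon^2e^{-(v_1+\dots+v_r)}$ for $r\ge1$. Let $u_\infty=\lim_ru_r$.

\begin{lem}\label{lem:renewal}
Consider a $v$-regular model and $p\ge1$. If \eqref{eq:B} holds, then
$\theta_r^p\to0$ as $r\to\infty$. If $\sum_jv_j<\infty$, then
$\sum_{r\ge0}\theta_r^p\le p/u_\infty$.
\end{lem}

\begin{proof}
The smallest cut for $n$ in $[k,n]$ equals $j$ if and only if $j$ is a cut for
$n$ and no integer of $[k,j-1]$ is a cut for $j$. These two events are
independent. Summing over $j=n-i>n-p$ gives
\begin{equation}\label{eq:renewal}
\theta_r^p=\sum_{i=0}^{(p-1)\wedge r}u_i\,\theta^1_{r-i}.
\end{equation}
For $p=r+1$ this reads $\sum_{i=0}^ru_i\theta^1_{r-i}=1$. Both sequences are
nonincreasing, so $\theta_r^1\le1/(u_0+\dots+u_r)$ and
$u_\infty\sum_r\theta_r^1\le1$. This proves both claims for $p=1$. The general
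case follows from \eqref{eq:renewal} and $u_i\le1$.
\end{proof}

For $v_p=\kappa/p$ with $\kappa<1$, this argument gives forgetting at rate
$r^{-(1-\kappa)}$. The nonlinear inequality gives more.

\begin{lem}\label{lem:poly}
Consider a $v$-regular model with $\limsup_jjv_j<\kappa<1$, and let
$0<\gamma<\sqrt{1-\kappa}$. There is a constant $C$, depending only on
$\varepsilon,v,\kappa,\gamma$, such that
\[
\beta_{k,n}^p\le C\Big(\frac p{1+n-k}\Big)^\gamma,\qquad0\le k\le n,\ p\ge1 .
\]
\end{lem}

\begin{proof}
Enlarging $v$, we may assume that $v_j=\kappa/j$ for all large $j$. Let $L$ have
the common law of the $L_m$. We shall construct a nondecreasing sequence $g$ with
$g(0)=0$, and constants $c,C>0$, such that for every $\ell\ge1$:
\begin{itemize}
\item[(a)] $c\ell^\gamma\le g(\ell)\le C\ell^\gamma$;
\item[(b)] the right-hand side of \eqref{eq:lin} or that of \eqref{eq:nonlin}
is at most $e^{-c/\ell}g(\ell)$.
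\end{itemize}

\emph{Construction.} Choose $\alpha\in(0,1-\gamma)$ so small that
\[
\bar\kappa=\frac\kappa{(1-\alpha)^2-\gamma^2}<1 .
\]
Choose $\ell_0\ge2$ such that $v_\ell=\kappa/\ell$ and
$\bar\kappa\ell/(\ell-1)\le(1+\bar\kappa)/2$ for all $\ell\ge\ell_0$. Put
$w=\Pb(L=1)/2$ and, for $\omega\in(0,1]$ and $x\ge1$,
\[
G(x)=(1+\omega x^\alpha)^{\gamma/\alpha}.
\]
Since $\Pb(L>j)=O(1/j)$ and $\gamma<1$, we have $\E L^\gamma<\infty$. By
dominated convergence we can fix $\omega$ so that $\E G(L)-1<w^{\ell_0}$. Define
\[
g(\ell)=1-w^\ell\quad(0\le\ell<\ell_0),\qquad
g(\ell)=G(\ell)\quad(\ell\ge\ell_0).
\]
This sequence is increasing and satisfies (a).

\emph{Property (b) for $\ell\le\ell_0$.} Use $\Pb(L\le\ell)\ge2w$, and the bound
$g(L-1)\le G(L)$ on $\{L>\ell\}$. This gives
\[
\E\,g\big((\ell\vee L)-1\big)\le1-2w^\ell+\{\E G(L)-1\}<1-w^\ell\le g(\ell).
\]
These finitely many strict inequalities give (b) for small enough $c$.

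\emph{Property (b) for $\ell>\ell_0$.} Let
$s(x)=xG'(x)/G(x)=\gamma\omega x^\alpha/(1+\omega x^\alpha)$. This function is
increasing, and $s(tx)\le\gamma\wedge t^\alpha s(x)$ for $t\ge1$. Hence
$\log\{G(tx)/G(x)\}\le\{\gamma\wedge t^\alpha s(x)\}\log t$. The convexity of
$\sinh$ on $[0,\infty)$ then gives
\[
\sinh\Big(\log\frac{G(tx)}{G(x)}\Big)\le s(x)F(t),\qquad
F(t)=\frac{t^\alpha\sinh(\gamma\log t)}\gamma .
\]
Take $x=\ell-1$. As $F$ is increasing on $[1,\infty)$,
\[
\sum_{j\ge\ell}\frac{\kappa\,F(j/x)}{j(j+1)}
\le\frac\kappa x\int_1^\infty\frac{F(t)}{t^2}\,dt
=\frac\kappa{2\gamma x}\Big(\frac1{1-\alpha-\gamma}-\frac1{1-\alpha+\gamma}\Big)
=\frac{\bar\kappa}x .
\]
So the right-hand side of \eqref{eq:nonlin} is at most
$G(x)e^{\bar\kappa s(x)/x}$. On the other hand,
$G(\ell)\ge G(x)e^{s(x)/\ell}$. By the choice of $\ell_0$, the ratio of the
former quantity to $G(\ell)$ is at most $\exp\{-(1-\bar\kappa)s(1)/(2\ell)\}$.
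This proves (b).

\emph{Iteration.} Let $b_m=\sup_{\ell\ge1}d_\ell^{(m)}/g(\ell)\le1/g(1)$. Both
inequalities of Lemma \ref{lem:step} are homogeneous in $g$, so (b) gives
$d_\ell^{(m+1)}\le e^{-c/\ell}b_mg(\ell)$. In particular $(b_m)$ is
nonincreasing, and we may assume $b_n>0$. Since $d^{(m+1)}_\ell\le1$ and
$g(\ell)\to\infty$, the supremum defining $b_{m+1}$ is attained at some $\ell$.
For this $\ell$,
\[
b_{m+1}\le\frac1{c\ell^\gamma},\qquad b_{m+1}\le e^{-c/\ell}b_m .
\]
With $z_m=b_m^{-1/\gamma}$, these yield $z_{m+1}\ge z_m(1+c'/z_{m+1})$ for a
constant $c'>0$. Thus either $z_{m+1}\ge2z_m$ or $z_{m+1}\ge z_m+c'/2$. As
$z_m\ge g(1)^{1/\gamma}$, we get $z_n\ge c''(1+n-k)$ for a constant $c''>0$.
Finally $d_p^{(n)}\le b_ng(p)$, and we conclude with (a) and \eqref{eq:tv}.
\end{proof}

\section{Local particle error}\label{sec:particle}

Fix $n\ge1$ and a $\G_p$-measurable $f:E^{n+1}\to[0,1]$. As in the usual
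telescoping argument \citep[Chapter 7]{DM}, the contribution of step $k$ to the
error at time $n$ is
\[
\Delta_k=R_{k,n}\pi_k^N(f)-R_{k-1,n}\pi_{k-1}^N(f),\qquad1\le k\le n .
\]
The coefficients $\beta^p_{k,n}$ need not have a bounded sum over $k$, so adding
the norms of the $\Delta_k$ would lose too much. We estimate their conditional
means separately.

\begin{lem}\label{lem:sample}
Almost surely,
\[
\E(\Delta_k^2\mid\F_{k-1})\le\frac{4D_{k,n}(\beta^p_{k,n})^2}N,\qquad
|\E(\Delta_k\mid\F_{k-1})|\le\frac{2D_{k,n}\beta_{k,n}^p}N .
\]
\end{lem}

\begin{proof}
We work conditionally on $\F_{k-1}$, and write $D=D_{k,n}$,
$\beta=\beta^p_{k,n}$ and $\eta=\pi_{k-1}^N\bar Q_k$. For $\lambda\in E^{k+1}$,
let $H(\lambda)$ be $\Psi_k(\lambda)\,\Gamma_{k,n}\delta_\lambda(1)$ divided by
its $\eta$-integral, and let $P(\lambda)=R_{k,n}\delta_\lambda(f)$. By
\eqref{eq:psi},
\[
\Gamma_{k,n}\delta_\lambda(1)=\int\exp\Big\{\sum_{m=k+1}^n
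\psi_m(\lambda,x_{k+1:m})\Big\}\prod_{m=k+1}^n\xi_m(dx_m).
\]
Changing $\lambda$ changes the $m$th term of the sum by at most
$\bar v_{m,m-k}$. Hence $\sup H\le D\inf H\le D$, and $\eta(H^2)\le D$. Also
$|P-\eta(HP)|\le\beta$.

Put $A=\eta_k^N\big(H\{P-\eta(HP)\}\big)$ and $B=\eta_k^N(H)$. Then $A$ and
$B-1$ are averages of $N$ independent centred variables, so
\[
\|A\|_2\le\beta\sqrt{D/N},\qquad\|B-1\|_2\le\sqrt{D/N}.
\]
We have $\Delta_k=A/B$ and $|\Delta_k|\le\beta$. The identity
$\Delta_k=A+\Delta_k(1-B)$ gives $\|\Delta_k\|_2\le2\beta\sqrt{D/N}$. Taking
expectations in the same identity gives
$|\E\Delta_k|\le\|\Delta_k\|_2\|1-B\|_2\le2\beta D/N$.
\end{proof}

\section{Loss of diversity in a two-state model}\label{sec:example}

In this section \eqref{eq:B} fails, that is,
\[
\Sigma=\sum_{r\ge1}e^{-(v_1+\dots+v_r)}<\infty .
\]
Let $E=\{-1,1\}$, and let the hidden chain change sign with probability
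$\delta\in(0,1/2]$ at each step. Hypothesis 1 holds with
$\varepsilon^2=\delta/(1-\delta)$. Let $C_n\subset E^{n+1}$ consist of the two
constant paths. Define $\Psi_n^*=1$ on $C_n$, and
$\Psi_n^*(\lambda)=e^{-v_r}$ if $\lambda\notin C_n$ and its final run of equal
signs has length $r$.

This model is $v$-regular. Indeed, let $\lambda\sim_p\lambda'$ with $p\ge1$. If
the common coordinates contain a change of sign, the two potentials are equal.
If not, both lie in $[e^{-v_p},1]$. For $p=0$, both lie in $[e^{-v_1},1]$.

The next lemma shows that, for small $\delta$, one sign takes over the
population after a time of order $N$. The reason is that the constant paths keep
almost all the mass, while resampling acts on their two signs as neutral genetic
drift.

\begin{lem}\label{lem:drift}
Assume $\delta\Sigma\le1/4$, and let $\omega=2\delta(1+4\Sigma)$ and
$f=\ind\{\lambda_n=1\}$. For any initial law $\zeta$ and all $n,N\ge1$,
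\[
\E\big[\pi_n^N(f)\wedge\{1-\pi_n^N(f)\}\big]
\le\frac12e^{-n/N}+\omega\Big(2+\frac{8n}N\Big).
\]
\end{lem}

\begin{proof}
\emph{Unnormalised mass of the non-constant paths.} We have
$\Gamma_{0,n}\zeta(C_n)=(1-\delta)^n$. A path with $j\ge1$ changes of sign is
determined by its first sign and by the lengths of the $j$ runs that follow the
changes. Such a run of length $r$ contributes $e^{-(v_1+\dots+v_r)}$ to the
product of the potentials. Therefore
\[
\Gamma_{0,n}\zeta(C_n^c)\le(1-\delta)^n\sum_{j\ge1}
\Big(\frac{\delta\Sigma}{1-\delta}\Big)^j\le4\delta\Sigma(1-\delta)^n .
\]
Let $Z_n=(1-\delta)^{-n}\prod_{k=1}^{n-1}\eta_k^N(\Psi^*_k)$, which is
$\F_{n-1}$-measurable. Successive conditioning gives the usual unbiasedness
identity
$\E[Z_n\eta_n^N(\phi)]=(1-\delta)^{-n}(\Gamma_{0,n-1}\zeta)\bar Q_n(\phi)$ for
every function $\phi$. Thus
\begin{equation}\label{eq:mass}
\E[Z_n\eta_n^N(C_n^c)]\le\frac{4\delta\Sigma+\delta}{1-\delta}\le\omega .
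\end{equation}

\emph{Removing the normalisation.} Put $W_0=1$, $W_n=Z_n\eta_n^N(C_n)$ and
$x_n=\pi_{n-1}^N\bar Q_n(C_n)$. Constant paths have weight one, so
$Z_nx_n=W_{n-1}$. Given $\F_{n-1}$, the variable $N\eta_n^N(C_n)$ is binomial
with parameters $N$ and $x_n$. Hence $(W_n)$ is a martingale, and
\[
\E[(W_n-W_{n-1})^2\mid\F_{n-1}]=\frac{W_{n-1}\,Z_n(1-x_n)}N .
\]
By \eqref{eq:mass}, $\E[Z_n(1-x_n)]\le\omega$. With
$\sigma=\inf\{k:W_k\ge2\}$, we obtain
$\E(W_{n\wedge\sigma}-1)^2\le2\omega n/N$. If $W_n<1/2$ then
$|W_{n\wedge\sigma}-1|\ge1/2$, so $\Pb(W_n<1/2)\le8\omega n/N$. On the
complementary event, $Z_n\ge W_n\ge1/2$. Using \eqref{eq:mass} again,
\begin{equation}\label{eq:mutants}
\E\,\eta_n^N(C_n^c)\le2\omega+\frac{8\omega n}N .
\end{equation}

\emph{Drift among the constant paths.} Let $t_0=\zeta(\{1\})$, and let $t_n$ be
the proportion of positive paths among the constant paths drawn at step $n$. Put
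$h_n=t_n(1-t_n)$. If no constant path is drawn, put $h_n=0$; none is then drawn
at any later step. Given $\F_{n-1}$ and the number $M\ge1$ of constant paths
drawn, $Mt_n$ is binomial with parameters $M$ and $t_{n-1}$. So $h_n$ has
conditional mean $(1-1/M)h_{n-1}$. Since $M\le N$,
\[
\E h_n\le(1-1/N)^nh_0\le\tfrac14e^{-n/N}.
\]
Constant paths have the largest weight, so
$\pi_n^N(C_n^c)\le\eta_n^N(C_n^c)$. As $t\wedge(1-t)\le2t(1-t)$,
\[
\pi_n^N(f)\wedge\{1-\pi_n^N(f)\}\le2h_n+\eta_n^N(C_n^c).
\]
Take expectations and use \eqref{eq:mutants}.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a non-asymptotic bound, in which the constants of the model may
vary with time.

\begin{thm}\label{thm:bound}
Under Hypotheses 1 and 2, for all $n,N,p\ge1$ and $0\le k_0\le n$,
\begin{equation}\label{eq:main}
\err_{n,N}^p\le2\Big\{\frac1N\sum_{k=k_0+1}^nD_{k,n}(\beta_{k,n}^p)^2\Big\}^{1/2}
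+\frac2N\sum_{k=k_0+1}^nD_{k,n}\beta_{k,n}^p
+\beta^p_{k_0,n}\ind\{k_0>0\}.
\end{equation}
Each $\beta_{k,n}^p$ may be replaced by $\theta_{k,n}^p$.
\end{thm}

\begin{proof}
We have
\[
\pi_n^N(f)-\pi_n(f)=\sum_{k=k_0+1}^n\Delta_k
+\big\{R_{k_0,n}\pi_{k_0}^N(f)-R_{k_0,n}\pi_{k_0}(f)\big\}.
\]
The last term is at most $\beta^p_{k_0,n}$ in absolute value, and it vanishes if
$k_0=0$. Write each $\Delta_k$ as $\E(\Delta_k\mid\F_{k-1})$ plus a martingale
difference. The martingale differences are orthogonal in $L^2$, and their second
moments are at most $\E\Delta_k^2$. Lemma \ref{lem:sample} then gives
\eqref{eq:main}. The last claim is Lemma \ref{lem:cut}.
\end{proof}

The bound of \citet{CDR} contains truncation errors $\phi_k\tau^p$ that do not
vanish as $N\to\infty$. With $k_0=0$, no such term appears in \eqref{eq:main},
and $p$ only describes the test functions.

\begin{cor}\label{cor:rates}
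Consider a $v$-regular model, and let $\kappa_*=\limsup_jjv_j$. The following
bounds hold for all $N,p\ge1$, with constants independent of $N$ and $p$.
\begin{enumerate}
\item[(i)] If $V=\sum_{j\ge1}v_j<\infty$, then
\[
\sup_n\err_{n,N}^p\le3\,\varepsilon^{-2}e^{V+v_0/2}\sqrt{p/N}.
\]
\item[(ii)] If $\kappa_*<2\sqrt3-3$, there are $C<\infty$ and $\gamma<1$ such
that
\[
\sup_n\err^p_{n,N}\le Cp^\gamma N^{-1/2}.
\]
\item[(iii)] If $2\sqrt3-3\le\kappa_*<1$ and
$0<a<\sqrt{1-\kappa_*}/(1+\kappa_*)$, there are $C<\infty$ and $\gamma<1$ such
that
\[
\sup_n\err^p_{n,N}\le Cp^\gamma N^{-a}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
For (i), note that $u_\infty=\varepsilon^2e^{-V}$ and
$D_{k,n}\le e^{v_0}/u_\infty$. Take $k_0=0$ in \eqref{eq:main}, and put
$x^2=e^{v_0}p/(u_\infty^2N)$. Lemmas \ref{lem:cut} and \ref{lem:renewal},
together with $\beta^p_{k,n}\le1$, give
$\err_{n,N}^p\le1\wedge(2x+2x^2)\le3x$.

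For (ii) and (iii), take $\kappa\in(\kappa_*,1)$ and
$0<\gamma<\sqrt{1-\kappa}$ with $2\gamma\ne1+\kappa$. Then
$D_{k,n}\le C(1+n-k)^\kappa$. Let $R=\lceil N^{1/(1+\kappa)}\rceil$ and
$k_0=(n-R)\vee0$. By \eqref{eq:main} and Lemma \ref{lem:poly},
\begin{align*}
\err_{n,N}^p&\le Cp^\gamma\Big[\Big(\frac1N\sum_{r=1}^Rr^{\kappa-2\gamma}\Big)^{1/2}
+\frac1N\sum_{r=1}^Rr^{\kappa-\gamma}+R^{-\gamma}\Big]\\
&\le C'p^\gamma N^{-\min\{1/2,\ \gamma/(1+\kappa)\}} .
\end{align*}
The ratio $\gamma/(1+\kappa)$ can be made arbitrarily close to
$\sqrt{1-\kappa_*}/(1+\kappa_*)$. The latter exceeds $1/2$ exactly when
$\kappa_*^2+6\kappa_*<3$, that is, when $\kappa_*<2\sqrt3-3$.
\end{proof}

By \eqref{eq:CDR}, part (i) applies under the time-uniform assumptions of
\citet{CDR}, without the condition $\tau c^3<1$. Its order in $p$ and $N$ cannot
be improved for $p\le N$. To see this, take independent fair signs,
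$\Psi_n\equiv1$ and $n\ge p$. The proportion of particles with
$\lambda_{n-p+1}=1$ results from $p$ successive binomial samplings, so its
variance is $\{1-(1-1/N)^p\}/4$.

We now come to the threshold.

\begin{thm}\label{thm:threshold}
Let $v=(v_p)_{p\ge0}$ be a nonincreasing sequence in $[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\sum_re^{-(v_1+\dots+v_r)}=\infty$, then every $v$-regular model
satisfies
\[
\lim_{N\to\infty}\,\sup_{n\ge1}\err_{n,N}^p=0\qquad\text{for all }p\ge1 .
\]
\item[(ii)] If $\sum_re^{-(v_1+\dots+v_r)}<\infty$, then for every $b<1/2$ there
is a $v$-regular model on $\{-1,1\}$, with a mixing constant $\varepsilon$
depending on $v$ and $b$, such that
\[
\limsup_{n\to\infty}\E\big|\pi_n^N(\lambda_n=1)-\pi_n(\lambda_n=1)\big|\ge b
\qquad\text{for all }N\ge1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (i), fix $R\ge1$ and take $k_0=(n-R)\vee0$ in \eqref{eq:main}. Each sum has
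at most $R$ terms, and each term is at most $e^{v_0}/u_R$. Hence
$\limsup_N\sup_n\err_{n,N}^p\le\theta_R^p$. This tends to zero as $R\to\infty$,
by Lemma \ref{lem:renewal}.

For (ii), choose first an integer $K\ge1$ and then $\delta\in(0,1/2]$, so that
$\delta\Sigma\le1/4$ and
\[
\tfrac12e^{-K}+2\delta(1+4\Sigma)(2+8K)\le\tfrac12-b .
\]
Take the hidden chain of Section \ref{sec:example} with uniform initial law, and
restart the potentials at the square times:
\[
\Psi_n(\lambda_{0:n})=\Psi^*_{n-i^2}(\lambda_{i^2:n}),\qquad
i^2<n\le(i+1)^2,\quad i\ge0 .
\]
This model is $v$-regular. It is invariant under a global change of sign, so
$\pi_n(\lambda_n=1)=1/2$ for all $n$.

Given $\F_{i^2}$, and up to time $(i+1)^2$, the segments $\lambda_{i^2:n}$ of
the particles form the particle system of Section \ref{sec:example}. Its initial
law is the last marginal of $\pi_{i^2}^N$. Fix $N$. For every $i$ with
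$2i+1\ge KN$, Lemma \ref{lem:drift} therefore applies at time $n=i^2+KN$. Since
$|t-1/2|=1/2-t\wedge(1-t)$ on $[0,1]$, it gives
$\E|\pi_n^N(\lambda_n=1)-1/2|\ge b$.
\end{proof}

The restarts serve only to produce arbitrarily late times. Without them, the
time-homogeneous model of Section \ref{sec:example} already has error at least
$b$ at time $KN$.

For $v_p=\kappa p^{-a}$, $p\ge1$, with $\kappa,a>0$, the conclusions are as
follows. If $a>1$, the rate is $N^{-1/2}$ for every $\kappa$. If $a<1$,
time-uniform consistency can fail for every $\kappa$. If $a=1$, it holds for all
$v$-regular models exactly when $\kappa\le1$.

Part (ii) is a statement about the class of $v$-regular models with fixed
observations. Its example is a filtering problem: let $Y_n\in\{0,1\}$ equal 1
with conditional probability $\Psi_n/2$, and suppose that only ones are
observed. Individual models with longer memory may still be stable.

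\section{Applications}\label{sec:applis}

\subsection{Mixture Kalman filter}

\citet[Section 8.2]{CDR} consider a univariate linear Gaussian model whose
coefficients are functions of $\Lambda_n$. The autoregressive coefficient is
bounded in modulus by a constant smaller than one, and the noise variances are
bounded above and away from zero. For observations with $|y_n|\le C_y$, they
verify their boundedness and truncation assumptions with constants independent
of $n$.

If the chain $(\Lambda_n)$ is uniformly mixing, \eqref{eq:CDR} and Corollary
\ref{cor:rates}(i) then give $\sup_n\err_{n,N}^p\le C\sqrt{p/N}$ for every value
of $C_y$. In contrast, their constant $c$ grows exponentially in $C_y^2$, so the
condition $\tau c^3<1$ fails once $C_y$ is large.

\subsection{State-space models with a moving-average state}

Let the $\Lambda_n$ be independent with values in $[-l,l]$, and let
\[
X_n=\sum_{i=0}^n\rho_i\Lambda_{n-i},\qquad\sum_{i\ge0}|\rho_i|<\infty .
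\]
Suppose that, for every $n$, the log-likelihood of the $n$th observation is a
$K$-Lipschitz function of $X_n$, where $K,l>0$. The model is then $v$-regular,
with $\varepsilon=1$ and
\[
v_p=2Kl\sum_{i\ge p}|\rho_i| .
\]
The quantity of interest is $X_n$, which depends on the whole path.

\begin{cor}
If $\limsup_ppv_p<2\sqrt3-3$ in this model, there is a constant $C$ such that,
for all $n,N\ge1$ and all 1-Lipschitz functions $h$,
\[
\big(\E|\pi_n^N(h(X_n))-\pi_n(h(X_n))|^2\big)^{1/2}\le C/\sqrt N .
\]
\end{cor}

\begin{proof}
Let $X_n^{(p)}=\sum_{i<p}\rho_i\Lambda_{n-i}$ and
$f_p=h(X_n^{(p)})-h(X_n^{(p-1)})$. Then $h(X_n)=h(0)+\sum_{p=1}^{n+1}f_p$, where
$f_p$ is $\G_p$-measurable and $|f_p|\le l|\rho_{p-1}|$. By Corollary
\ref{cor:rates}(ii), the error is at most
$2lCN^{-1/2}\sum_{p\ge1}|\rho_{p-1}|p^\gamma$. The series converges by summation
by parts, because $\sum_{i\ge p}|\rho_i|=O(1/p)$ and $\gamma<1$.
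\end{proof}

For the binary logistic observations of \citet[Section 8.3]{CDR}, one has $K=1$
for every record of observations. Their autoregressive case $\rho_i=\rho^i$ is
thus covered for all $|\rho|<1$ and all $l$. So is $\rho_i=a(1+i)^{-2}$ with
$0<2la<2\sqrt3-3$, although the sequence $(v_p)$ is then not summable.

\section{Conclusion}

For a uniformly mixing hidden chain, condition \eqref{eq:B} identifies the
memory bounds that guarantee time-uniform consistency of the particle filter.
Two questions remain open. The first is the exact range of the rate $N^{-1/2}$.
For $v_p=\kappa/p$, we have proved it when $\kappa<2\sqrt3-3$ and shown that it
can fail when $\kappa>1$. We do not claim that the first constant, or the
exponent in Corollary \ref{cor:rates}(iii), is optimal. The second question
concerns observations generated by the model itself. Our counterexample uses a
fixed record, and the threshold for the error averaged over the observations may
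be different.

\end{document}
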